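\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^{*}}
\newcommand{\wk}{(\mathbf{w}^{*})^{\otimes k}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
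\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\hT}{\widehat{\mathbf{T}}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Robust Learning of Gaussian Single-Index Models\\ via Rank Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian single-index model applies a known link $\sigma$ to an unknown
one-dimensional projection of a standard Gaussian vector in $\R^d$. Wang, Zarifis,
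Diakonikolas, and Diakonikolas showed that, under adversarial label noise, such
models can be learned in polynomial time to squared error $O(\opt)+\eps$ from
$\tilde O(d^{\lceil k/2\rceil}+d/\eps)$ samples, where $k$ is the information
exponent of $\sigma$. We give a short, self-contained proof of this theorem. Our
learner repeatedly halves the rank of an unfolded Chow tensor and then takes one
power step. The analysis rests on Chebyshev's inequality and the Pythagorean
theorem. It needs no matrix concentration, no singular-gap perturbation theorem,
and no convergence analysis of a gradient method. It also removes the logarithmic
factors from the sample bound.
\end{abstract}

\section{Introduction}

Single-index models (SIMs) are the functions $\x\mapsto\sigma(\w\cdot\x)$, where
$\sigma:\R\to\R$ is a link and $\w$ is an unknown unit vector. For Gaussian inputs
and clean or randomly perturbed labels, the cost of finding $\w$ is well understood
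in terms of Hermite expansions~\cite{DH18,BGJ21,DNGL23,DPLB24}. For adversarial
labels, constant-factor learners were first designed for classes of monotone
links~\cite{DGKKS20,DKTZ22,WZDD23}. Wang, Zarifis, Diakonikolas, and
Diakonikolas~\cite{WZDD24} joined these two lines of work with a constant-factor
learner for links that need not be monotone. Their theorem is the subject of this
paper, and we begin by recalling its setting.

\begin{problem}[Agnostic Learning of Gaussian SIMs]\label{prob:main}
Let $\D$ be any distribution of pairs $(\x,y)\in\R^d\times\R$ with
$\x\sim\mathcal N(0,\mI_d)$. For a unit vector $\w$, put
$\Loss(\w)=\E[(\sigma(\w\cdot\x)-y)^2]$. Let $\ws$ minimize $\Loss$ over the unit
sphere, and let $\opt=\Loss(\ws)$. Given $\eps>0$ and i.i.d.\ samples from $\D$,
find with high probability a unit vector $\hw$ with $\Loss(\hw)\le C\,\opt+\eps$,
where $C$ depends on neither $d$ nor $\eps$.
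\end{problem}

Throughout, $z\sim\mathcal N(0,1)$, and $\sigma=\sum_{j\ge0}c_jh_j$ is the expansion
of the link in the orthonormal Hermite polynomials. The hypotheses on $\sigma$ are
those of~\cite{WZDD24}.

\begin{assumption}[Link Functions]\label{assm}
The link satisfies $\E[\sigma(z)^2]=1$ and the following conditions.
\begin{enumerate}
\item[(i)] Let $k\ge1$, the \emph{information exponent}, be the least positive
degree with $c_k\neq0$. Then $|c_k|$ is at least a positive absolute constant.
\item[(ii)] $\E[\sigma(z)^4]\le B_4<\infty$.
\item[(iii)] $\E[\sigma'(z)^2]=\sum_j jc_j^2\le C_k$.
\end{enumerate}
\end{assumption}

The proof in~\cite{WZDD24} has two substantial parts. The first bounds the operator
norm of a heavy-tailed random matrix by means of the universality theory of
Brailovskaya and van Handel~\cite{BvH24}, and passes this bound to Wedin's theorem.
The second establishes a sharpness property and deduces from it the convergence of
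Riemannian stochastic gradient descent. This suggests a question:
\begin{center}
\emph{Can Problem~\ref{prob:main} be solved with the same guarantees\\
using neither random matrix theory nor optimization theory?}
\end{center}
We show that it can. Theorem~\ref{thm:main} gives the quantitative form of the
following statement.

\begin{theorem}[Main Result, Informal]\label{thm:informal}
For every link satisfying Assumption~\ref{assm}, Problem~\ref{prob:main} can be
solved with $C=O(C_k)$ from $n=O(d^{\lceil k/2\rceil}+d/\eps)$ samples in
$\mathrm{poly}(n,d)$ time. The constant in $n$ depends only on the link and the
confidence level.
\end{theorem}

One point in the original statement needs a correction. When $k$ is even, degree-$k$
moments determine $\ws$ only up to sign, and the sign matters unless $\sigma$ is an
even function. The analysis in~\cite{WZDD24} takes the favorable sign for granted.
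We choose it by a short test, whose cost for a given link is bounded independently
of $d$ and $\eps$. Apart from this additive cost, our explicit sample bound is at
most a constant times that of~\cite{WZDD24}. No proof can omit the additive cost:
without it, the explicit bound is false as a statement uniform over links
(Appendix~\ref{app:sign}). Appendix~\ref{app:prior} compares the two results in
detail.

\subsection{Preliminaries}

Write $c=c_k$. Negating $\sigma$ and $y$ if necessary, we assume $0<c\le1$. In view
of Assumption~\ref{assm}(i), $O(\cdot)$ may hide a dependence on $c$. From here on
it hides nothing else. Note that $C_k\ge kc^2$.

The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector, matrix, or
tensor. A tensor in $(\R^d)^{\otimes k}$ can be viewed as a $d^l\times d^{k-l}$
matrix by grouping its first $l$ indices. This preserves inner products and turns
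$\w^{\otimes k}$ into a matrix of rank one. We write $[\mY]_r$ for the singular value
decomposition (SVD) of $\mY$ truncated to its $r$ largest singular values. As
in~\cite{WZDD24}, an SVD counts as a polynomial-time operation.

The Hermite tensor $\mH(\x)\in(\R^d)^{\otimes k}$ has entries
$\mH(\x)_{i_1,\dots,i_k}=(k!)^{-1/2}\prod_{j=1}^d\sqrt{\alpha_j!}\,h_{\alpha_j}(x_j)$,
where $\alpha_j$ counts the occurrences of $j$ among $i_1,\dots,i_k$. We use these
textbook facts~\cite{Jan97,OD14}.

\begin{fact}\label{fact:hermite}
Let $\bu,\w$ be unit vectors, $\mU\in(\R^d)^{\otimes k}$, and $\E[f(z)^2]<\infty$.
\begin{enumerate}
\item[(a)] $\E[\la\mH(\x),\mU\ra^2]\le\|\mU\|^2$.
\item[(b)] $\E[f(\w\cdot\x)\mH(\x)]=\E[f(z)h_k(z)]\,\w^{\otimes k}$.
\item[(c)] $\E[h_i(\bu\cdot\x)h_j(\w\cdot\x)]=\mathbf 1\{i=j\}(\bu\cdot\w)^j$.
\item[(d)] (Bonami's inequality) Every polynomial $p$ of degree at most $k$ has
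$\E[p(\x)^4]\le9^k\,\E[p(\x)^2]^2$.
\end{enumerate}
\end{fact}

By (c) and the inequality $1-t^j\le j(1-t)$ on $[-1,1]$, every unit vector $\w$
satisfies
\begin{equation}\label{eq:loss}
\Loss(\w)\le2\,\opt+4\sum_jc_j^2\big(1-(\w\cdot\ws)^j\big)
\le2\,\opt+\min\big\{8,\ 2C_k\|\w-\ws\|^2\big\}.
\end{equation}

\subsection{Technical Overview}

We share with~\cite{WZDD24} the plan of a warm start followed by a refinement, the
unfolding of~\cite{RM14}, and the observation that adversarial labels move the Chow
tensor $\E[y\mH(\x)]$ by at most $\sqrt{\opt}$. Three changes shorten the proof.

\smallskip
\noindent\textbf{Clipping at a Constant Level.}
In~\cite{WZDD24}, labels are truncated at a level that grows with $1/\eps$, so that
the loss barely changes. This is more than is needed. A clipped SIM is a SIM with
the same direction, and clipping does not increase the noise. A constant level
therefore suffices, and all variance bounds become immediate. Preprocessing labels
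is a familiar device in well-specified models~\cite{MM19,DPLB24}.

\smallskip
\noindent\textbf{Initialization via Rank Halving.}
The unfolded tensor is a nearly rank-one matrix with sides at most
$D=d^{\lceil k/2\rceil}$. With $n\gg D$ samples, the sampling error has squared
Frobenius norm $O(D^2/n)\ll D$. This does not make its largest singular value small,
but it does make the \emph{median} one small. We can thus discard the bottom half of
the singular directions and lose almost none of the signal. What remains is the same
problem in half the dimension, so we repeat, and the batch sizes form a geometric
series. The schedule is modeled on median elimination for bandits~\cite{EMM02}.
Recursing on the top half of a spectrum also appears in robust mean
estimation~\cite{LRV16}.

\smallskip
\noindent\textbf{Refinement in One Step.}
Contracting the tensor with $k-1$ copies of the warm start gives an exact multiple
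of $\ws$ plus noise of norm at most $\sqrt{\opt}$. The inaccuracy of the warm start
affects only the multiple, so there is no need to iterate. Power steps of this kind
were used without adversarial noise in~\cite{RM14,DH18,DPLB24}.

\section{Initialization Procedure}\label{sec:init}

This section finds a unit vector whose squared correlation with $\ws$ is at least
$1-1/k$. Set
\[
B=\frac{4\cdot3^k}{c^2},\qquad \beta=\frac{c^2}{1080\,k},\qquad
D=d^{\lceil k/2\rceil},\qquad J=\lfloor\log_2D\rfloor+1,
\]
and let $\psi(t)=\max\{-B,\min\{t,B\}\}$. The \emph{clipped Chow tensor} and its
estimate from $n$ samples are
\[
\mT=\E[\psi(y)\mH(\x)],\qquad \hT=\frac1n\sum_{i=1}^n\psi(y^{(i)})\mH(\x^{(i)}).
\]

\begin{algorithm}[ht]
\caption{Rank Halving}\label{alg:init}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta\in(0,1)$; sample access to $\D$
\STATE View tensors as $d^{\lfloor k/2\rfloor}\times D$ matrices; let $\mP_J=\mI$ and $\mQ_J=\mI$
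\FOR{$j=J,\dots,1$}
\STATE Form $\hT_j$ from $n_j=\lceil(8B^2/\beta)(2^{(J+j)/2}+J/\eta)\rceil$ fresh samples
\STATE $\mW_j=[\mP_j\hT_j\mQ_j]_{2^{j-1}}$
\STATE Let $\mP_{j-1},\mQ_{j-1}$ be the orthogonal projections onto the column and row spaces of $\mW_j$
\ENDFOR
\STATE \textbf{Return:} a top left singular vector $\bu$ of $\mW_1$, now viewed as a $d\times d^{k-1}$ matrix
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Initialization]\label{prop:init}
Algorithm~\ref{alg:init} draws $O(k9^k(D+J^2/\eta))$ samples. If $\opt\le\beta$, then
$(\bu\cdot\ws)^2\ge1-1/k$ with probability at least $1-3J\eta$.
\end{proposition}

The proof uses three short lemmas, which treat the population tensor, the sampling
error, and a single truncation.

\paragraph{Signal in the Clipped Tensor}
Clipping rescales the signal and leaves its direction unchanged.

\begin{lemma}\label{lem:signal}
We have $\mT=\lambda\wk+\mA$ with $\lambda\ge c/2$ and $\|\mA\|^2\le\opt$.
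\end{lemma}
\begin{proof}
Let $\lambda=\E[\psi(\sigma(z))h_k(z)]$. By the inequalities of H\"older, Markov, and
Bonami,
\[
|c-\lambda|\le\E\big[|\sigma|\,\mathbf 1\{|\sigma|>B\}\,|h_k|\big]
\le\E[\sigma^2]^{1/2}\Pr[|\sigma|>B]^{1/4}\,\E[h_k^4]^{1/4}
\le B^{-1/2}3^{k/2}=c/2.
\]
By Fact~\ref{fact:hermite}(b), $\mA=\E[(\psi(y)-\psi(\sigma(\ws\cdot\x)))\mH(\x)]$.
Since $\psi$ is $1$-Lipschitz, Cauchy--Schwarz and Fact~\ref{fact:hermite}(a) give
$\la\mA,\mU\ra\le\sqrt{\opt}\,\|\mU\|$ for every $\mU$. Take $\mU=\mA$.
\end{proof}

\paragraph{Sampling Error in a Fixed Subspace}
The only concentration we need for $\hT$ is the following variance computation.

\begin{lemma}\label{lem:sampling}
Let $\Pi$ be a fixed orthogonal projection of $(\R^d)^{\otimes k}$ of rank at most
$m$, and let $n\ge B^2/\eta$. With probability at least $1-\eta$,
\[
\|\Pi(\hT-\mT)\|^2\le B^2(2m+1/\eta)/n.
\]
\end{lemma}
\begin{proof}
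Let $\xi=\Pi(\psi(y)\mH(\x)-\mT)/B$, a centered random vector, and let $\Sigma$ be its
covariance. As $|\psi|\le B$, Fact~\ref{fact:hermite}(a,d) shows that every unit
$\mU$ in the range of $\Pi$ has $\E[\la\xi,\mU\ra^2]\le1$ and
$\E[\la\xi,\mU\ra^4]\le2^4\cdot9^k\le B^2$. Hence $\tr\Sigma\le m$,
$\tr(\Sigma^2)\le m$, and $\E[\|\xi\|^4]\le B^2m^2$. For independent copies $\xi_i$
of $\xi$,
\[
X:=\frac n{B^2}\|\Pi(\hT-\mT)\|^2
=\frac1n\sum_i\|\xi_i\|^2+\frac2n\sum_{i<i'}\la\xi_i,\xi_{i'}\ra .
\]
The summands are pairwise uncorrelated, because the $\xi_i$ are independent and
centered. So $\E[X]\le m$ and
\[
\Var X\le\frac{\E[\|\xi\|^4]}n+2\tr(\Sigma^2)\le\eta m^2+2m\le\eta(m+1/\eta)^2 .
\]
Chebyshev's inequality gives $\Pr[X>2m+1/\eta]\le\eta$.
\end{proof}

\paragraph{The Effect of One Truncation}
Keeping $r$ singular directions discounts the Frobenius norm of the noise by
$\sqrt r$.

\begin{lemma}\label{lem:trunc}
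Let $\mY=\mM+\mN$, where $\mM=\mM\bb\bb^\top$ for a unit vector $\bb$. Let $\mP$ be the
orthogonal projection onto the column space of $[\mY]_r$, where $r\ge1$. Then
\[
\|(\mI-\mP)\mM\|\le\|\mN\|/\sqrt r+\|(\mI-\mP)\mN\bb\|.
\]
\end{lemma}
\begin{proof}
Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\mY$, padded with zeros.
Since $[\mY]_1$ is a closest matrix of rank at most one to $\mY$ (Eckart--Young),
$r\rho_{r+1}^2\le\sum_{i\ge2}\rho_i^2\le\|\mY-\mM\|^2=\|\mN\|^2$. The largest singular
value of $(\mI-\mP)\mY$ is $\rho_{r+1}$. Therefore
$\|(\mI-\mP)\mM\|=\|(\mI-\mP)(\mY-\mN)\bb\|\le\rho_{r+1}+\|(\mI-\mP)\mN\bb\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
The sample count follows by summing the $n_j$ and using $2^J\le2D$. By construction,
$\mP_j$ and $\mQ_j$ have rank at most $2^j$, and their ranges contain those of
$\mP_{j-1}$ and $\mQ_{j-1}$, respectively. We track the surviving signal
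$\mS_j=\mP_j\,\lambda\wk\,\mQ_j$. Since $\mS_{j-1}=\mP_{j-1}\mS_j\mQ_{j-1}$, the
Pythagorean theorem gives
\begin{equation}\label{eq:pyth}
\|\mS_j\|^2-\|\mS_{j-1}\|^2\le\|(\mI-\mP_{j-1})\mS_j\|^2+\|\mS_j(\mI-\mQ_{j-1})\|^2 .
\end{equation}

\emph{One round.} Condition on the rounds before round $j$. If $\mS_j=0$, the right
side of~\eqref{eq:pyth} vanishes. Otherwise $\mS_j=\|\mS_j\|\,\ba\bb^\top$ for unit
vectors $\ba,\bb$ in the ranges of $\mP_j,\mQ_j$. Let $\mZ=\mP_j(\hT_j-\mT)\mQ_j$ and
$e_j=B^2(2^{j+1}+1/\eta)/n_j$. Apply Lemma~\ref{lem:sampling} to the projections
that send $\mU$ to $\mP_j\mU\mQ_j$, $\mP_j\mU\bb\bb^\top$, and $\ba\ba^\top\mU\mQ_j$.
Their ranks are at most $4^j$, $2^j$, and $2^j$. So with probability at least
$1-3\eta$,
\[
\|\mZ\|^2\le2^je_j,\qquad\|\mZ\bb\|^2\le e_j,\qquad\|\mZ^\top\ba\|^2\le e_j .
\]
Now use Lemma~\ref{lem:trunc} with $\mM=\mS_j$, $\mN=\mP_j\mA\mQ_j+\mZ$, and
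$r=2^{j-1}$. As $(\mI-\mP_{j-1})\mP_j=\mP_j-\mP_{j-1}$, it yields
\begin{equation}\label{eq:round}
\|(\mI-\mP_{j-1})\mS_j\|\le2^{(1-j)/2}\|\mA\|+\|(\mP_j-\mP_{j-1})\mA\|+(1+\sqrt2)\sqrt{e_j}.
\end{equation}
Transposing gives the analogous bound for $\|\mS_j(\mI-\mQ_{j-1})\|$.

\emph{Summing over rounds.} With probability at least $1-3J\eta$, these bounds hold
in every round. The projections $\mP_j-\mP_{j-1}$ are mutually orthogonal, so
$\sum_j\|(\mP_j-\mP_{j-1})\mA\|^2\le\|\mA\|^2\le\beta$. The choice of $n_j$ gives
$\sum_je_j\le\frac\beta8\sum_j(2\cdot2^{(j-J)/2}+1/J)\le\beta$. Squaring
\eqref{eq:round} and summing,
\[
\sum_{j=1}^J\|(\mI-\mP_{j-1})\mS_j\|^2\le3(2\beta+\beta+6\beta)=27\beta,
\]
and likewise for the transposed terms. Telescoping~\eqref{eq:pyth}, we obtain
\[
\lambda^2-\|\mS_0\|^2\le54\beta=c^2/(20k)\le\lambda^2/(5k).
\]

\emph{Extracting a vector.} In particular $\mS_0\ne0$, so $\mW_1$ has rank exactly
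one. Put $\mW=\mW_1/\|\mW_1\|$ and $\tau=\la\mW,\wk\ra$. Then
$\|\mS_0\|=\lambda|\tau|$, whence $\tau^2\ge1-1/(5k)$. Write $\mW=\tau\wk+\mN$, where
$\|\mN\|^2=1-\tau^2$, and view these tensors as $d\times d^{k-1}$ matrices.
Lemma~\ref{lem:trunc} with $r=1$ gives
$|\tau|\,\|(\mI-\bu\bu^\top)\ws\|\le2\|\mN\|$. Thus
\[
1-(\bu\cdot\ws)^2\le\frac{4(1-\tau^2)}{\tau^2}\le\frac4{5k-1}\le\frac1k.\qedhere
\]
\end{proof}

\section{Refinement via a Single Power Step}\label{sec:power}

Algorithm~\ref{alg:main} contracts a fresh estimate of $\mT$ with the warm start
and, if necessary, chooses a sign. The sign test uses the following quantities,
which depend only on the known link:
\[
\Delta(z)=\sigma(z)-\sigma(-z),\qquad\nu=\E[\Delta(z)^2]^{1/2},\qquad
\kappa=\E[\Delta(z)^4]/\nu^4\quad(\text{if }\nu>0).
\]

\begin{algorithm}[ht]
\caption{Power Step with Warm Start}\label{alg:main}
\begin{algorithmic}[1]
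\STATE \textbf{Input:} $\eps,\delta\in(0,1)$; sample access to $\D$
\STATE Obtain $\bu$ from Algorithm~\ref{alg:init} with $\eta=\delta/(8J)$
\STATE Form $\hT$, as a $d\times d^{k-1}$ matrix, from $n_0=\lceil15000\,C_kB^2(2d+1/\eta)/(c^2\eps)\rceil$ fresh samples
\STATE $\bg=\hT\bu^{\otimes(k-1)}$ and $\bv=\bg/\|\bg\|$ (any unit vector if $\bg=0$)
\STATE If $k$ is odd or $\nu^2\le\eps/4$, \textbf{return} $\hw=\bv$
\STATE (Sign test) Draw $\lceil256\kappa/\delta\rceil$ fresh samples and \textbf{return} the $\hw\in\{\pm\bv\}$ with the smaller empirical mean of $\min\{(y-\sigma(\hw\cdot\x))^2,\kappa\nu^2\}$
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of the Power Step}

\begin{lemma}\label{lem:power}
Suppose $(\bu\cdot\ws)^2\ge1-1/k$, and let $s$ be the sign of $(\bu\cdot\ws)^{k-1}$,
so that $s=1$ for odd $k$. With probability at least $1-\eta$,
\[
\Loss(s\bv)\le(2+176\,C_k/c^2)\,\opt+\eps/81.
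\]
\end{lemma}
\begin{proof}
Let $\bb=\bu^{\otimes(k-1)}$ and $\alpha=\lambda(\bu\cdot\ws)^{k-1}$; for $k=1$, read
$\bb=1$ and $\alpha=\lambda$. Since $(1-1/k)^{k-1}\ge1/e$, we have
$\alpha^2\ge c^2/11$. By Lemma~\ref{lem:signal},
\[
\bg=\alpha\ws+\mA\bb+(\hT-\mT)\bb .
\]
Apply Lemma~\ref{lem:sampling} to the rank-$d$ projection
$\mU\mapsto\mU\bb\bb^\top$. With probability at least $1-\eta$, we get
$\|\bg-\alpha\ws\|^2\le2(\opt+e_0)$, where $e_0=B^2(2d+1/\eta)/n_0$. Since $\bv$ is a
closest unit vector to $\bg/|\alpha|$,
\[
\|\bv-s\ws\|^2\le4\big\|\bg/|\alpha|-s\ws\big\|^2\le88(\opt+e_0)/c^2 .
\]
The claim follows from~\eqref{eq:loss}, because $176\,C_ke_0/c^2\le\eps/81$.
\end{proof}

\subsection{Choice of Sign}

\begin{lemma}\label{lem:sign}
If the sign test is run, then $\Loss(\hw)\le81\min\{\Loss(\bv),\Loss(-\bv)\}$ with
probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Let $R=\nu\sqrt\kappa$ and $\ell(\w)=\E[\min\{|y-\sigma(\w\cdot\x)|,R\}^2]^{1/2}$. Let
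$\hat\ell$ be the empirical version of $\ell$ on the $n$ test samples. At each of
$\pm\bv$ we have $\E[(\hat\ell-\ell)^2]\le\Var(\hat\ell^2)/\ell^2\le R^2/n$ (if
$\ell=0$, then $\hat\ell=0$ almost surely). So $|\hat\ell-\ell|\le\nu/8$ at both
points, except with probability $128\kappa/n\le\delta/2$. In that event
$\ell(\hw)\le\ell(-\hw)+\nu/4$.

The inequality $\min\{t,R^2\}\ge t-t^2/(4R^2)$ gives
$\E[\min\{|\Delta|,R\}^2]\ge3\nu^2/4$. As $\min\{|\cdot|,R\}$ is subadditive,
\[
\nu/2\le\E[\min\{|\Delta|,R\}^2]^{1/2}\le\ell(\hw)+\ell(-\hw)\le2\sqrt{\Loss(-\hw)}+\nu/4 .
\]
Hence $\nu\le8\sqrt{\Loss(-\hw)}$, and so
$\sqrt{\Loss(\hw)}\le\sqrt{\Loss(-\hw)}+\nu\le9\sqrt{\Loss(-\hw)}$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assm} hold and let $\eps,\delta\in(0,1)$. With probability at
least $1-\delta$, Algorithm~\ref{alg:main} returns a unit vector with
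$\Loss(\hw)\le O(C_k)\,\opt+\eps$. It draws $N+N_\pm$ samples and runs in
$\mathrm{poly}(N+N_\pm,d)$ time, where
\[
N=O\Big(10^k\Big(d^{\lceil k/2\rceil}+\frac{C_k\,d}{\eps\delta}\Big)\Big).
\]
The cost $N_\pm$ of the sign test is zero if $k$ is odd or $\sigma$ is even. In all
other cases it is $O(\min\{\kappa,B_4/\eps^2\}/\delta)$.
\end{theorem}
\begin{proof}
If $\opt>\beta$, then by~\eqref{eq:loss} every unit vector has loss at most
$(2+8/\beta)\opt=O(C_k)\,\opt$, since $k\le C_k/c^2$.

Let $\opt\le\beta$. Proposition~\ref{prop:init} and Lemma~\ref{lem:power} give
$\Loss(s\bv)\le O(C_k)\,\opt+\eps/81$, except with probability
$(3J+1)\eta\le\delta/2$. If $k$ is odd, then $\hw=s\bv$. If $\nu^2\le\eps/4$, then
$\Loss(\hw)\le2\Loss(s\bv)+2\nu^2\le O(C_k)\,\opt+\eps$. Otherwise
Lemma~\ref{lem:sign} gives $\Loss(\hw)\le81\Loss(s\bv)$, except with probability
$\delta/2$. This proves the error bound.

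Since $J\le k\log_2(2d)$, we have $J^3=O(k^3d)$. Thus the initialization draws
$O(k9^k(D+k^3d/\delta))$ samples, and $n_0=O(k9^kC_kd/(\eps\delta))$. The bound on $N$
follows from $k^49^k=O(10^k)$. The sign test runs only if $k$ is even and
$\nu^2>\eps/4$. In that case $\sigma$ is not even, and
$\kappa\le16B_4/\nu^4\le256B_4/\eps^2$. Finally, the algorithm forms $J+1$ empirical
tensors and computes $J+1$ SVDs, all on arrays of $d^k\le D^2\le N^2$ entries.
\end{proof}

Theorem~\ref{thm:informal} follows, since $k$, $C_k$, and $\kappa$ are constants of
the link.

\begin{thebibliography}{DGKKS20}

\bibitem[BGJ21]{BGJ21}
G.~Ben Arous, R.~Gheissari, and A.~Jagannath.
Online stochastic gradient descent on non-convex losses from high-dimensional inference.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[BvH24]{BvH24}
T.~Brailovskaya and R.~van Handel.
Universality and sharp matrix concentration inequalities.
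\emph{Geometric and Functional Analysis}, 34, 2024.

\bibitem[DGKKS20]{DGKKS20}
I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~Klivans, and M.~Soltanolkotabi.
Approximation schemes for ReLU regression. In \emph{COLT}, 2020.

\bibitem[DH18]{DH18}
R.~Dudeja and D.~Hsu.
Learning single-index models in Gaussian space. In \emph{COLT}, 2018.

\bibitem[DIKR25]{DIKR25}
I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and L.~Ren.
Algorithms and SQ lower bounds for robustly learning real-valued multi-index models.
In \emph{NeurIPS}, 2025. arXiv:2505.21475.

\bibitem[DKTZ22]{DKTZ22}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning a single neuron with adversarial label noise via gradient descent.
In \emph{COLT}, 2022.

\bibitem[DLB25]{DLB25}
A.~Damian, J.~D. Lee, and J.~Bruna.
The generative leap: Tight sample complexity for efficiently learning Gaussian multi-index models.
In \emph{NeurIPS}, 2025.

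\bibitem[DNGL23]{DNGL23}
A.~Damian, E.~Nichani, R.~Ge, and J.~D. Lee.
Smoothing the landscape boosts the signal for SGD: Optimal sample complexity for learning single index models.
In \emph{NeurIPS}, 2023.

\bibitem[DPLB24]{DPLB24}
A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna.
Computational-statistical gaps in Gaussian single-index models.
In \emph{COLT}, 2024. arXiv:2403.05529.

\bibitem[EMM02]{EMM02}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
PAC bounds for multi-armed bandit and Markov decision processes. In \emph{COLT}, 2002.

\bibitem[Jan97]{Jan97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[JKMS25]{JKMS25}
N.~Joshi, H.~Koubbi, T.~Misiakiewicz, and N.~Srebro.
Learning single-index models via harmonic decomposition.
In \emph{NeurIPS}, 2025. arXiv:2506.09887.

\bibitem[LC02]{LC02}
L.~Larsson-Cohn.
$L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos.
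\emph{Arkiv f\"or Matematik}, 40, 2002.

\bibitem[LRV16]{LRV16}
K.~A. Lai, A.~B. Rao, and S.~Vempala.
Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.

\bibitem[MM19]{MM19}
M.~Mondelli and A.~Montanari.
Fundamental limits of weak recovery with applications to phase retrieval.
\emph{Foundations of Computational Mathematics}, 19, 2019.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}, Chapters 9 and 11.
Cambridge University Press, 2014.

\bibitem[RM14]{RM14}
E.~Richard and A.~Montanari.
A statistical model for tensor PCA. In \emph{NeurIPS}, 2014. arXiv:1411.1076.

\bibitem[WZDD23]{WZDD23}
P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning a single neuron via sharpness. In \emph{ICML}, 2023.

\bibitem[WZDD24]{WZDD24}
P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas.
Sample and computationally efficient robust learning of Gaussian single-index models.
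In \emph{NeurIPS}, 2024. arXiv:2411.05708.

\bibitem[WZDD25]{WZDD25}
P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning monotone single-index models. arXiv:2508.04670, 2025.

\bibitem[ZWDD25]{ZWDD25}
N.~Zarifis, P.~Wang, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning monotone generalized linear models via data augmentation.
arXiv:2502.08611, 2025.

\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Organization}
The proof of Theorem~\ref{thm:main} is complete and uses nothing below.
Appendix~\ref{app:sign} shows that the term $N_\pm$ cannot be deleted.
Appendix~\ref{app:prior} relates our statement and proof to earlier work.

\section{Remarks on the Sign Test}\label{app:sign}

The odd part of a link can be supported on a rare event. A learner must then wait
for that event before it can tell $\ws$ from $-\ws$.

\begin{proposition}\label{prop:lower}
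For every sufficiently small $\eps>0$, some link satisfies Assumption~\ref{assm} with
$k=2$, $c_2\ge1/2$, $B_4=81$, and $C_2=3$, and has the following property. In any
dimension, a learner that achieves loss at most $\eps$ with probability at least
$2/3$ whenever $\opt=0$ must draw at least $1/(27\eps^2)$ samples.
\end{proposition}
\begin{proof}
Let $\varphi$ be the standard Gaussian density and $p=9\eps^2$. Choose $t$ with
$\Pr[|z|\ge t]=p$. As $\eps\to0$, we have $t\to\infty$ and $p\sim2\varphi(t)/t$. Define
\[
\theta(z)=p^{-1/4}\,\mathrm{sign}(z)\sin\big(2\pi\varphi(z)/\varphi(t)\big)\mathbf 1\{|z|\ge t\},
\qquad\sigma=\frac{h_2+\theta}{\sqrt{1+\E[\theta^2]}} .
\]
The function $\theta$ is continuous and odd. Substituting $v=\varphi(z)/\varphi(t)$
gives
\[
\E[z\theta]=\frac{2\varphi(t)}{p^{1/4}}\int_0^1\sin(2\pi v)\,dv=0,\qquad
\E[\theta^2]=\frac{2\varphi(t)}{\sqrt p}\int_0^1\frac{\sin^2(2\pi v)\,dv}{\sqrt{t^2+2\log(1/v)}}
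\sim\frac{\sqrt p}2=\frac{3\eps}2 .
\]
So $\theta$ is orthogonal to $h_0,h_1,h_2$. Hence $\sigma$ is normalized, $k=2$, and
$c_2\to1$. Since $\E[h_2^4]=15$ and $\E[\theta^4]\le1$, we have $\E[\sigma^4]\le81$.
Since $z\varphi(z)$ decreases on $[1,\infty)$, we have $|\theta'|\le2\pi tp^{-1/4}$.
Thus $\E[(\theta')^2]\le4\pi^2t^2\sqrt p\to0$ and $\E[(\sigma')^2]\to2$.

Consider the clean labels $y=\sigma(x_1)$ and $y=\sigma(-x_1)$. Their squared $L^2$
distance is $(6+o(1))\eps>4\eps$, so no hypothesis has loss at most $\eps$ for both.
Run the learner on both problems with the same $n$ inputs and the same randomness.
Both runs succeed with probability at least $1/3$, and then their outputs differ.
This requires an input with $|x_1|\ge t$, so $np\ge1/3$.
\end{proof}

For fixed $d$, this rules out a bound of order $\mathrm{polylog}(1/\eps)/\eps$ whose
constants depend on the link only through $k$, $c_k$, $B_4$, and $C_k$. It also shows
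that the worst-case order $1/\eps^2$ of $N_\pm$ is optimal.

\section{Comparison with Prior Work}\label{app:prior}

\subsection{Comparison with~\texorpdfstring{\cite{WZDD24}}{[WZDD24]}}

The detailed theorem in Section~3.3 of~\cite{WZDD24} asserts error
$O(C_k)\,\opt+\eps$ with probability $1-\delta$ from
\[
\Theta\Big((k/c)^2e^k\log^k(B_4/\eps)\,d^{\lceil k/2\rceil}
+C_ke^k\log^{k+2}(B_4/\eps)\frac d{\eps\delta}\Big)
\]
samples. Our $N$ is at most a constant times this quantity, uniformly in $k$, since
$e\log(B_4/\eps)\ge10$ once $B_4/\eps\ge40$.\footnote{The comparison also holds in the
remaining range $2\le B_4/\eps<40$. There $B_4<40$, while
$c\le B_4^{1/4}\|h_k\|_{L^{4/3}}$ by H\"older's inequality and
$\|h_k\|_{L^{4/3}}=O(k^{-1/4})$ by~\cite{LC02}. Hence $k=O(1)$.}
Both results treat $c$ as an absolute constant. If it is tracked, our $N$ carries a
factor $c^{-6}$, a higher power than the one displayed above.

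The initialization in~\cite{WZDD24} returns a singular vector and takes it to be
positively correlated with $\ws$. Under that convention $s=1$ in
Lemma~\ref{lem:power}, and our learner needs only $N$ samples for every link.
Assumption~\ref{assm}(ii) is then not used at all.

The two proofs correspond as follows.
\begin{center}
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
\hline
In~\cite{WZDD24} & Here\\
\hline
Truncation at level $\Theta(\sqrt{B_4/\eps})$, label moment bounds, and a
logarithmic H\"older inequality
& Clipping at a constant level (Lemma~\ref{lem:signal})\\[3pt]
The inequality of~\cite{BvH24}, estimates of its three parameters, a tail bound,
and a separate gradient concentration lemma
& One variance computation (Lemma~\ref{lem:sampling})\\[3pt]
A singular-gap estimate, Wedin's theorem, and a lemma for the second SVD
& Lemma~\ref{lem:trunc} and a telescoping sum\\[3pt]
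Sharpness and an inductive analysis of Riemannian SGD
& One matrix--vector product (Lemma~\ref{lem:power})\\
\hline
\end{tabular}
\end{center}

\subsection{Comparison with Other Work}

We know of no other proof of Theorem~\ref{thm:informal}. The later constant-factor
learners of~\cite{ZWDD25,WZDD25} require monotone links. The robust multi-index
learner of~\cite{DIKR25} covers a broader class of models, but its complexity bound
is exponential in $\mathrm{poly}(1/\eps)$. Partial traces~\cite{DPLB24} and unbalanced
unfoldings~\cite{JKMS25,DLB25} recover a degree-$k$ signal, $k\ge2$, from
$O(d^{k/2})$ samples, which is better than $d^{\lceil k/2\rceil}$ for odd $k$. Those
analyses assume that the label depends on $\x$ only through the hidden projection
(and, in~\cite{JKMS25}, through $\|\x\|$), so they do not cover
Problem~\ref{prob:main}.

\end{document}
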